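\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
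\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily The Complexity of Asynchronous Block-Iterative
Splitting for Every Coupling and Every Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For every linear coupling and every asynchronous block-iterative
schedule, we determine up to absolute constants the best worst-case
Kuhn--Tucker residual that a deterministic resolvent method can achieve
on a system of monotone inclusions. It is the smallest bound that can be
maintained on the commutator of the coupling with a system of local
clocks. We also show that, whatever the coupling, no deterministic
activation rule for $m$ operators, even an adaptive one, improves on
synchronous activation by more than a factor of order $\ln m$, and that
this factor is attained.
\end{abstract}

In \cite{Bui21}, the asynchronous block-iterative projective splitting
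method of \cite{MaPr18} was identified as a warped proximal algorithm in
the sense of \cite{Jmaa20}. Outdated information appears there as a
perturbation that tends to zero, which explains why the method converges.
This leaves open what asynchrony costs and what block activation can
gain. We answer both questions for the problem treated in those papers,
stated here with its constant terms absorbed in the operators.

\begin{problem}
\label{prob:1}
Let $I$ and $K$ be disjoint nonempty finite sets. For $i\in I$ and
$k\in K$, let $A_i$ and $B_k$ be maximally monotone operators on nonzero
real Hilbert spaces $\HH_i$ and $\GG_k$, and let
$L_{k,i}\colon\HH_i\to\GG_k$ be a bounded linear operator. Find
$(\overline{x}_i)_{i\in I}$ and $(\overline{b}_k^*)_{k\in K}$ such that
\begin{equation}
(\forall i\in I)\;\;-\sum_{k\in K}L_{k,i}^*\overline{b}_k^*\in
A_i\overline{x}_i
\qquad\text{and}\qquad
(\forall k\in K)\;\;\sum_{i\in I}L_{k,i}\overline{x}_i\in
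B_k^{-1}\overline{b}_k^*.
\end{equation}
\end{problem}

We call the elements of $V=I\cup K$ \emph{blocks}, denote their number by
$m$, and call the operator matrix $L=(L_{k,i})$ the \emph{coupling}. Set
$(\sH_i,\sA_i)=(\HH_i,A_i)$ and $(\sH_k,\sA_k)=(\GG_k,B_k^{-1})$. Our
notation for resolvents, normal cones, and projections is that of
\cite{Livre1}. The analysis of \cite{Bui21} rests on the following
decomposition, which goes back to \cite{Siop11}.

\begin{fact}
\label{f:1}
On $\sH=\bigoplus_{v\in V}\sH_v$, define
$\sA\colon(y_v)_{v\in V}\mapsto\prod_{v\in V}\sA_vy_v$ and
$\sS\colon(x,b^*)\mapsto(L^*b^*,-Lx)$. Then $\sA$ is maximally monotone,
$\sS^*=-\sS$, and the solution set of Problem~\ref{prob:1} is
$\zer(\sA+\sS)$.
\end{fact}

The \emph{residual} of a pair $(y,a^*)\in\gra\sA$ is $\|a^*+\sS y\|$.
Such a pair consists of points $(a_i,a_i^*)\in\gra A_i$ and
$(b_k,b_k^*)\in\gra B_k$, and its squared residual is the quantity
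\begin{equation}
\label{e:res}
\sum_{i\in I}\Big\|a_i^*+\sum_{k\in K}L_{k,i}^*b_k^*\Big\|^2+
\sum_{k\in K}\Big\|b_k-\sum_{i\in I}L_{k,i}a_i\Big\|^2
\end{equation}
that projective splitting computes in its coordination step.

Rates for synchronous projective splitting were obtained in
\cite{John19}, where the asynchronous block-iterative case was left as a
question. For a single operator, the optimal residual after $N$ resolvent
evaluations is of order $1/N$ \cite{Kim21,Lied21,Park22}. Upper bounds
that take block structure into account are available for cyclic sweeps
\cite{Song23}, for saddle problems whose dual blocks are updated
periodically at different rates \cite{Zhan25}, and for smooth multiblock
saddle problems \cite{Nguy26}. Lower bounds are available for a worst-case
coupling \cite{Ouya21}, for finite sums \cite{Wood16}, and for a single
oracle subject to delays \cite{Cens26,Wood18}. To our knowledge, no
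matching bounds are known for a prescribed coupling and a prescribed
schedule.

Our main result, Theorem~\ref{t:2}, provides such bounds, with constants
that depend on nothing. Towards it, we first construct an algorithm
(Theorem~\ref{t:1}). We then treat schedules that are not known in advance
(Corollary~\ref{c:1}) and schedules that the method itself chooses
adaptively (Theorem~\ref{t:3}).

The guiding observation is the following. The identity
$\scal{y}{\sS y}=0$, on which \cite{Bui21} relies, fails when the blocks
carry different weights. Identify $\theta\in\RR^V$ with the operator
$(y_v)_{v\in V}\mapsto(\theta_vy_v)_{v\in V}$, and let $\theta_I$ and
$\theta_K$ be its two parts. The commutator
$[\theta,\sS]=\theta\sS-\sS\theta$ is self-adjoint, and
\begin{equation}
\label{e:comm}
\scal{\theta y}{\sS y}=\tfrac12\scal{y}{[\theta,\sS]y},
\qquad
|\theta|_L:=\|[\theta,\sS]\|=\|\theta_KL-L\theta_I\|.
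\end{equation}
Thus $|\cdot|_L$ is a seminorm which vanishes on constant vectors. We
shall read $\theta_v$ as the time shown by a clock that advances only
while $\sA_v$ is being processed.

\begin{definition}
\label{d:1}
A \emph{schedule} is a family $\JJ$ of \emph{jobs}. A job $j$ is one
evaluation of a resolvent of $\sA_{v(j)}$, started at iteration
$c_j\in\NN$ and returned at iteration $d_j\geq c_j$. Finitely many jobs
start at each iteration, and $\JJ_v$ is the set of jobs of block $v$. The
schedule is \emph{serial} if the intervals $[c_j,d_j]$, $j\in\JJ_v$, are
pairwise disjoint for each $v$; jobs of different blocks may overlap
freely. Given \emph{weights} $h=(h_j)_{j\in\JJ}$ in $[0,+\infty[$, set
\begin{equation}
\tau_{v,n}=\sum_{j\in\JJ_v,\;d_j<n}h_j,\qquad
\delta_{v,n}=\sum_{j\in\JJ_v,\;c_j\leq n\leq d_j}h_j,\qquad
\Theta_n(h)=\prod_{v\in V}[\tau_{v,n},\tau_{v,n}+\delta_{v,n}],
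\end{equation}
and $\omega(h)=\sup_{n\in\NN}\max_{\theta\in\Theta_n(h)}|\theta|_L$. The
weights are \emph{normalized} if $\sum_{j\in\JJ_v}h_j=1$ for every $v$.
If $\JJ$ is finite and no $\JJ_v$ is empty, we set
\begin{equation}
\label{e:Lambda}
\Lambda(L,\JJ)=\min\{\omega(h)\mid h\text{ is normalized}\}.
\end{equation}
\end{definition}

In the notation of \cite{Bui21,MaPr18}, each $i\in I_n$ gives a job with
interval $[c_i(n),n]$, and likewise for $k\in K_n$. We impose no bound on
the delays or on the gaps between activations. Note that \eqref{e:Lambda}
is a finite-dimensional convex program. We write $1_U$ for the indicator
vector of $U\subset V$. Since $\delta_n1_I$ and $\delta_n1_K$ are
differences of two points of $\Theta_n(h)$,
\begin{equation}
\label{e:delta}
\|\delta_n\sS\|=\max\{|\delta_n1_I|_L,|\delta_n1_K|_L\}\leq 2\omega(h).
\end{equation}

The first theorem says that, as long as the commutator stays bounded, the
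residual of each block decays like the inverse of its own clock.

\begin{theorem}
\label{t:1}
Let $z$ be a solution to Problem~\ref{prob:1}, let $\JJ$ be a serial
schedule, and let $h$ be strictly positive weights such that
$\omega(h)\leq1$. For $j\in\JJ_v$ and $\xi\in\sH$, set
$R_j^{\pm}\xi=\xi_v\pm(h_j/2)(\sS\xi)_v$. Set $x_0=y_0=a_0^*=0\in\sH$ and
iterate
\begin{equation}
\label{e:alg}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\text{for every}\;v\in V\\
\left\lfloor
\begin{array}{l}
\text{if a job}\;j\in\JJ_v\;\text{has}\;c_j=n\\
\left\lfloor
\begin{array}{l}
p_j=R_j^-x_n\\
\mu_j=3+2\tau_{v,n}/h_j\\
u_j^*=2p_j+(\mu_j-2)y_{v,n}+\tau_{v,n}a_{v,n}^*
\end{array}
\right.\\
\text{if a job}\;j\in\JJ_v\;\text{has}\;d_j=n\\
\left\lfloor
\begin{array}{l}
y_{v,n+1}=(\mu_j\Id+\tau_{v,n+1}\sA_v)^{-1}u_j^*\\
a_{v,n+1}^*=(u_j^*-\mu_jy_{v,n+1})/\tau_{v,n+1}
\end{array}
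\right.\\
\text{else}\\
\left\lfloor
\begin{array}{l}
(y_{v,n+1},a_{v,n+1}^*)=(y_{v,n},a_{v,n}^*)
\end{array}
\right.
\end{array}
\right.\\
x_{n+1}=x_n-\frac1{12}\nabla\Psi_{n+1}(x_n),
\end{array}
\right.
\end{array}
\end{equation}
where $\Psi_n$ is the quadratic function
\begin{equation}
\label{e:Psi}
\Psi_n(\xi)=\frac{15}{2}\|\xi\|^2-\frac12\|\xi-y_n\|^2
+\scal{\tau_n(\xi-y_n)}{\sS\xi+a_n^*}
-\frac12\sum_{c_j<n\leq d_j}\|R_j^-\xi-p_j\|^2.
\end{equation}
Then, for every $n\in\NN$, we have $a_{v,n}^*\in\sA_vy_{v,n}$ whenever
$\tau_{v,n}>0$, and
\begin{equation}
\label{e:rate}
\|y_n-z\|\leq4\|z\|\qquad\text{and}\qquad
\|\tau_n(a_n^*+\sS y_n)\|\leq32\|z\|.
\end{equation}
\end{theorem}

\begin{proof}
The inclusion is clear from \eqref{e:alg}. Since $\JJ$ is serial, the
triple $(\tau_{v,n},y_{v,n},a_{v,n}^*)$ is constant for $n\in[c_j,d_j]$
when $j\in\JJ_v$. In particular $\tau_{v,d_j+1}=\tau_{v,c_j}+h_j$, so the
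resolvent evaluation of job $j$ is fully specified at iteration $c_j$. We
shall show that $\Psi_n\geq0$ on $\sH$.

We first describe the effect of the return of a job $j\in\JJ_v$. Let
$(t,y,a^*)$ and $(t',y',a^{*\prime})$ be the above triple at $n=d_j$ and
at $n=d_j+1$, so that $t'=t+h_j$. Fix $\xi\in\sH$ and set
\begin{gather*}
\alpha=\xi_v-y,\qquad\alpha'=\xi_v-y',\qquad
\beta=-(\sS\xi)_v-a^*,\qquad\beta'=-(\sS\xi)_v-a^{*\prime},\\
e=(t'\alpha'-t\alpha)/h_j,\qquad f=t'\beta'-t\beta+\alpha'-\alpha.
\end{gather*}
The relation $\mu_jy'+t'a^{*\prime}=u_j^*$ is equivalent to
$e+f/2=R_j^-\xi-p_j$. Moreover, $e-f/2=R_j^+\xi-q_j$ for some $q_j$
independent of $\xi$. Expanding, we find
\begin{align*}
\scal{e}{t'\beta'-t\beta}&=t'\scal{\alpha'}{\beta'}-t\scal{\alpha}{\beta}
+\frac{tt'}{h_j}\scal{y'-y}{a^{*\prime}-a^*},\\
\scal{e}{\alpha'-\alpha}&=\frac12\|\alpha'\|^2-\frac12\|\alpha\|^2
+\Big(\frac12+\frac{t}{h_j}\Big)\|y'-y\|^2.
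\end{align*}
The last term of each line is independent of $\xi$ and nonnegative; for
the first line this is because either $t=0$ or $(y,a^*)\in\gra\sA_v$.
Let $\varepsilon_j\geq0$ be the sum of these two terms. As
$2\scal{e}{f}=\|e+f/2\|^2-\|e-f/2\|^2$, we obtain
\begin{multline}
\label{e:job}
-\tfrac12\|\alpha'\|^2-t'\scal{\alpha'}{\beta'}\\
=-\tfrac12\|\alpha\|^2-t\scal{\alpha}{\beta}
-\tfrac12\|R_j^-\xi-p_j\|^2+\tfrac12\|R_j^+\xi-q_j\|^2+\varepsilon_j.
\end{multline}
The left-hand side is the contribution of block $v$ to the second and
third terms of $\Psi_{d_j+1}(\xi)$. Summing \eqref{e:job} over the jobs
returned at iteration $n$ therefore gives
\begin{equation}
\label{e:rec}
\Psi_{n+1}(\xi)=\Psi_n(\xi)-\frac12\sum_{c_j=n}\|R_j^-(\xi-x_n)\|^2
+\varphi_n(\xi)+\sum_{d_j=n}\varepsilon_j,
\end{equation}
where $\varphi_n(\xi)=\frac12\sum_{d_j=n}\|R_j^+\xi-q_j\|^2$.

The jobs whose interval contains $n$ belong to distinct blocks, and the
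corresponding operators $R_j^\pm$ are rows of $\Id\pm\delta_n\sS/2$. By
\eqref{e:delta}, the latter operators have norm at most $2$. Together with
\eqref{e:comm}, this shows that
\begin{equation}
\label{e:hess}
\|\nabla\varphi_n\|^2\leq8\varphi_n
\qquad\text{and}\qquad
9\,\Id\preccurlyeq\nabla^2\Psi_n\preccurlyeq15\,\Id.
\end{equation}
Let us prove by induction that
\begin{equation}
\label{e:inv}
\Psi_n(x_n)\geq\tfrac18\|\nabla\Psi_n(x_n)\|^2.
\end{equation}
Both sides vanish for $n=0$. Assume \eqref{e:inv} and set
$g=\nabla\Psi_{n+1}(x_n)$. By \eqref{e:rec},
$g=\nabla\Psi_n(x_n)+\nabla\varphi_n(x_n)$ and
\[
\Psi_{n+1}(x_n)\geq\tfrac18\|\nabla\Psi_n(x_n)\|^2
+\tfrac18\|\nabla\varphi_n(x_n)\|^2\geq\tfrac1{16}\|g\|^2.
\]
By \eqref{e:hess}, $\|\nabla\Psi_{n+1}(x_{n+1})\|\leq\|g\|/4$ and
\[
\Psi_{n+1}(x_{n+1})\geq\Big(\frac1{16}-\frac1{12}+\frac9{288}\Big)\|g\|^2
=\frac{\|g\|^2}{96}\geq\frac16\|\nabla\Psi_{n+1}(x_{n+1})\|^2.
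\]
This proves \eqref{e:inv}. Hence
$\min\Psi_n\geq\Psi_n(x_n)-\|\nabla\Psi_n(x_n)\|^2/18\geq0$.

Now fix $n$, let $\Omega$ be the sum of the first three terms of
\eqref{e:Psi}, and set $D=\|y_n-z\|$. Then $\Omega\geq\Psi_n\geq0$ and
$\nabla^2\Omega\preccurlyeq15\,\Id$, whence
$\|\nabla\Omega\|^2\leq30\,\Omega$. Since $-\sS z\in\sA z$ and each
$\sA_v$ is monotone, $0\leq2\Omega(z)\leq15\|z\|^2-D^2$. This gives the
first bound in \eqref{e:rate}. Finally,
\[
\nabla\Omega(z)=15z-(z-y_n)+[\tau_n,\sS](z-y_n)+\tau_n(a_n^*+\sS y_n),
\]
and the Cauchy--Schwarz inequality yields
\[
\|\tau_n(a_n^*+\sS y_n)\|\leq15\|z\|+2D+\sqrt{15}\sqrt{15\|z\|^2-D^2}
\leq\big(15+\sqrt{19\cdot15}\big)\|z\|\leq32\|z\|.\qedhere
\]
\end{proof}

No linear operator is inverted in \eqref{e:alg}, and two applications of
$\sS$ per iteration suffice. Indeed,
\[
\nabla\Psi_{n+1}(x_n)=14x_n+y_{n+1}+\tau_{n+1}(\sS x_n+a_{n+1}^*)-r_n
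-\sS\big(\tau_{n+1}(x_n-y_{n+1})+\delta_nr_n/2\big),
\]
where $r_{v,n}=R_j^-x_n-p_j$ if some $j\in\JJ_v$ has $c_j\leq n<d_j$, and
$r_{v,n}=0$ otherwise. A starting point other than $0$ is handled by
translation.

We next compare \eqref{e:alg} with all other methods. As is usual for
lower bounds, the dimension must be allowed to grow. We do this without
changing the coupling, by letting $L$ act on many copies of the variables.

\begin{definition}
\label{d:2}
An \emph{admissible instance} is an instance of Problem~\ref{prob:1} on
the spaces $\HH_i\otimes\ell^2$ and $\GG_k\otimes\ell^2$, with coupling
$(L_{k,i}\otimes\Id)$, that has a solution of norm at most $1$. A
\emph{method} for a finite schedule $\JJ$ selects, for each job $j$, a
number $\gamma>0$ and a point $p$ as arbitrary functions of the answers to
the jobs $j'$ with $d_{j'}<c_j$. It receives the answer
$J_{\gamma\sA_{v(j)}}p$. At the end it outputs a pair $(y,a^*)$, an
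arbitrary function of all the answers, whose residual is taken to be
$+\infty$ if $(y,a^*)\notin\gra\sA$. We denote by $\EE(L,\JJ)$ the infimum
over all methods of the supremum of the residual over all admissible
instances.
\end{definition}

A method thus knows $L$ and $\JJ$ and may store anything and solve any
linear system. Passing from $L$ to $L\otimes\Id$ does not alter
$|\cdot|_L$. Both lower bounds below use the next lemma. When applying it,
we use the fact that, for given $p$ and $w$, the condition
$p\perp w\otimes e$ is a single linear constraint on $e\in\ell^2$.

\begin{lemma}
\label{l:1}
Let $w^1,\ldots,w^T$ be vectors in a real Hilbert space, let
$e_1,\ldots,e_T$ be orthonormal in $\ell^2$, and set
$w[\Sigma]=\sum_{s\in\Sigma}w^s\otimes e_s$. Let $\mathcal{C}$ consist of
$\{1,\ldots,T\}$ and of a nested family of subsets of $\{1,\ldots,T-1\}$,
and set $C=\conv\{w[\Sigma]\mid\Sigma\in\mathcal{C}\}$. Then the following
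hold:
\begin{enumerate}
\item
If $\Sigma\in\mathcal{C}$ and $p\perp w^s\otimes e_s$ for every
$s\notin\Sigma$, then $P_Cp$ is the projection of $p$ onto
$C'=\conv\{w[\Sigma']\mid\Sigma'\in\mathcal{C},\;\Sigma'\subset\Sigma\}$.
\item
If $w^T\neq0$, then every $c\in C$ orthogonal to $w^T\otimes e_T$ is a
convex combination of the points $w[\Sigma]$ with
$T\notin\Sigma\in\mathcal{C}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Take $c\in C$ and delete its terms of index $s\notin\Sigma$ to obtain
$c'$. As $\mathcal{C}$ is nested, $c'\in C'\subset C$. As $c-c'$ is
orthogonal to $p$ and to $c'$, we have $\|p-c'\|\leq\|p-c\|$.

(ii): The coefficient of $w[\{1,\ldots,T\}]$ in a convex combination equal
to $c$ is $\scal{c}{w^T\otimes e_T}/\|w^T\|^2$.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{t:2}
Let $L$ be any coupling and let $\JJ$ be any finite schedule in which each
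block has a job. Then
\begin{equation}
\Lambda(L,\JJ)\leq\EE(L,\JJ)\leq224\,\Lambda(L,\JJ).
\end{equation}
If $\JJ$ is serial, $224$ can be replaced by $32$. The lower bound holds
even if all the operators $A_i$ and $B_k$ are required to be normal cones
of polytopes.
\end{theorem}

\begin{proof}
Write $\Lambda=\Lambda(L,\JJ)$. Call a job \emph{minimal} if its interval
does not strictly contain that of another job of the same block. The
interval of each job contains that of a minimal job of the same block. The
minimal jobs of a block can be listed so that both $c_j$ and $d_j$ are
nondecreasing.

\emph{Upper bound.}
Suppose that $h'$ is normalized and that the jobs of positive weight form
a serial schedule. Given $\lambda>\omega(h')$, run \eqref{e:alg} on these
jobs with the weights $h'/\lambda$ and ignore the other jobs. All clocks
end at $1/\lambda$, so the final residual is at most $32\lambda$ by
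Theorem~\ref{t:1}. Thus $\EE(L,\JJ)\leq32\,\omega(h')$, which settles the
serial case. In general, it suffices to derive from normalized weights $h$
such weights $h'$ with $\omega(h')\leq7\omega(h)$.

The factor of $\Theta_n(h)$ of index $v$ is the sum over $j\in\JJ_v$ of
the contributions $\{0\}$, $[0,h_j]$, or $\{h_j\}$, according as $n<c_j$,
$c_j\leq n\leq d_j$, or $n>d_j$. Transferring the weight of a job to a
minimal job inside it can only shrink these sets. We may therefore discard
all jobs but the minimal ones of positive weight. Fix $v$ and repeat the
following step until no job of $\JJ_v$ remains.

Choose $n_0$ so as to maximize the total weight $\rho$ of the remaining
jobs that contain $n_0$. Among these jobs, select one, $j_0$, such that
those which start no later than $j_0$ weigh at least $\rho/2$, and those
which end no earlier than $j_0$ weigh at least $\rho/2$. This is possible
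because each requirement excludes a total weight less than $\rho/2$. Let
$G$ be the set of remaining jobs that meet $[c_{j_0},d_{j_0}]$, let
$h'_{j_0}$ be its total weight, give weight $0$ to its other members, and
remove $G$.

The selected jobs of block $v$ are pairwise disjoint and $h'$ is
normalized. Since $j_0$ is minimal, each job in $G$ contains $c_{j_0}$ or
$d_{j_0}$, and so $h'_{j_0}\leq2\rho$. Let $\Gamma\subset[0,h'_{j_0}]$ be
the interval contributed by $G$ to $\Theta_n(h)$. If $n<c_{j_0}$, then
$0\in\Gamma$. If $n>d_{j_0}$, then $h'_{j_0}\in\Gamma$. Otherwise, the
length of $\Gamma$ is at least $\rho/2\geq h'_{j_0}/4$. In all cases the
contribution of $j_0$ to $\Theta_n(h')$ lies in $4\Gamma-3\Gamma$. Hence
$\Theta_n(h')\subset4\Theta_n(h)-3\Theta_n(h)$ and
$\omega(h')\leq7\omega(h)$.

\emph{Lower bound.}
Assume that $\Lambda>0$ and fix $\lambda\in\left]0,\Lambda\right[$. Let
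$\mathcal{W}$ be the compact convex set of normalized weights carried by
the minimal jobs. The vertices of $\Theta_n(h)$ are the points
$\theta=\tau_n+\delta_n1_U$, $U\subset V$, which depend linearly on $h$.
Each triple $(n,U,x)$, with $x$ a unit vector of
$\bigoplus_{i\in I}\HH_i$, thus defines a continuous convex function
$h\mapsto\|(\theta_KL-L\theta_I)x\|^2$. At every $h\in\mathcal{W}$, one of
these functions exceeds $\lambda^2$. By compactness finitely many of them
suffice, and by the minimax theorem \cite{Sion58} some convex combination
of these exceeds $\lambda^2$ throughout $\mathcal{W}$. Rescaling the
vectors, we obtain triples $(n_s,U_s,x^s)_{1\leq s<T}$ such that
$\sum_{s<T}\|x^s\|^2<1$ and
\begin{equation}
\label{e:dual}
(\forall h\in\mathcal{W})\quad
\sum_{s<T}\|(\theta_K^sL-L\theta_I^s)x^s\|^2\geq\lambda^2,
\quad\text{where}\quad\theta^s=\tau_{n_s}+\delta_{n_s}1_{U_s}.
\end{equation}
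A real vector space is not a finite union of proper subspaces. We can
therefore add a vector $x^T$ such that $\sum_{s\leq T}\|x^s\|^2\leq1$,
$x_i^T\neq0$ for every $i$, and $(Lx^T)_k\neq0$ for every nonzero row $k$
of $L$. Set $n_T=+\infty$, $w_i^s=x_i^s$, and $w_k^s=(Lx^s)_k$. For a
minimal job $j\in\JJ_v$, set
\[
\Sigma_j=\{s<T\mid v\in U_s,\;n_s<c_j\}\cup
\{s<T\mid v\notin U_s,\;n_s\leq d_j\}.
\]
For each block these sets are nested. Moreover, for $h\in\mathcal{W}$ and
$s<T$,
\begin{equation}
\label{e:Sigma}
\{s'\mid n_{s'}<c_j\}\subset\Sigma_j\subset\{s'\mid n_{s'}\leq d_j\}
\qquad\text{and}\qquad
\sum_{j\in\JJ_v\text{ minimal},\;s\in\Sigma_j}h_j=1-\theta_v^s.
\end{equation}
Given orthonormal vectors $e_1,\ldots,e_T$, let $C_v$ be the convex hull
of $w_v[\{1,\ldots,T\}]$ and of the points $w_v[\Sigma_j]$, for
$j\in\JJ_v$ minimal. Set $A_i=N_{C_i}$ and $B_k=N_{C_k}$. This instance is
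admissible, because $(\sum_{s\leq T}x^s\otimes e_s,0)$ solves it. Its
resolvents are $J_{\gamma\sA_i}p=P_{C_i}p$ and
$J_{\gamma\sA_k}p=p-\gamma P_{C_k}(p/\gamma)$.

Fix a method. We choose the vectors $e_s$ while it runs. At iteration $n$,
the points submitted for the jobs with $c_j\leq n$ are determined by
earlier answers. Choose the vectors $e_s$ with $n_s=n$ so that the family
stays orthonormal and $w_v^s\otimes e_s$ is orthogonal to every point
submitted so far to block $v$, for every $v$. Then consider a job $j$ with
$d_j=n$, and let $j'$ be a minimal job of the same block inside it. Answer
$j$ as if the projection were given by Lemma~\ref{l:1}(i) with
$\Sigma=\Sigma_{j'}$. By \eqref{e:Sigma}, this involves only vectors $e_s$
that have been chosen. Once all jobs are answered and all $e_s$ with $s<T$
are chosen, consider the output $(a_i,a_i^*)_{i\in I}$,
$(b_k,b_k^*)_{k\in K}$. Choose $e_T$ as before, with the additional
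requirements $w_i^T\otimes e_T\perp a_i$ and $w_k^T\otimes e_T\perp b_k$.

If $s\notin\Sigma_{j'}$, then $n_s\geq c_{j'}\geq c_j$, so $e_s$ was
chosen after the point of job $j$ was submitted. By Lemma~\ref{l:1}(i),
all our answers are therefore the true ones for the final instance.
Suppose that the output lies in $\gra\sA$. Then $a_i\in C_i$ and
$b_k\in C_k$. By Lemma~\ref{l:1}(ii), each of these points is a convex
combination $\sum_jh_jw_v[\Sigma_j]$ over the minimal jobs of its block
$v$; this is trivially so for a zero row $k$, since then $C_k=\{0\}$. The
coefficients form an element $h$ of $\mathcal{W}$. By \eqref{e:Sigma},
\[
(L\otimes\Id)(a_i)_{i\in I}-(b_k)_{k\in K}
=\sum_{s<T}\big(L(1-\theta_I^s)x^s-(1-\theta_K^s)Lx^s\big)\otimes e_s
=\sum_{s<T}\big((\theta_K^sL-L\theta_I^s)x^s\big)\otimes e_s.
\]
In view of \eqref{e:res} and \eqref{e:dual}, the residual is at least
$\lambda$.
\end{proof}

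The weights used in Theorem~\ref{t:2} depend on the whole schedule. When
the coupling is sparse, a local rule that knows nothing about the future
is optimal up to a constant, simultaneously at all iterations. Write
$i\sim k$ and $k\sim i$ if $L_{k,i}\neq0$, and set
$\ell_{i,k}=\ell_{k,i}=\|L_{k,i}\|$.

\begin{corollary}
\label{c:1}
Let $z$ be a solution to Problem~\ref{prob:1}, suppose that each block has
at least one and at most $\Delta$ neighbors, and let $\JJ$ be a serial
schedule. When a job $j\in\JJ_v$ starts, set
\begin{equation}
\label{e:greedy}
h_j=\min_{u\sim v}\Big(\tau_{u,c_j}+\frac1{\Delta\ell_{u,v}}\Big)
-\tau_{v,c_j},
\end{equation}
and run \eqref{e:alg}, ignoring the jobs of weight $0$. Let $n$ be such
that each block has a job in $\JJ^n=\{j\in\JJ\mid d_j<n\}$. Then
$(y_n,a_n^*)\in\gra\sA$ and
\[
\|a_n^*+\sS y_n\|\leq32\,\Delta\,\Lambda(L,\JJ^n)\|z\|
\leq32\,\Delta\,\EE(L,\JJ^n)\|z\|.
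\]
\end{corollary}

\begin{proof}
By induction on $t\in\NN$, the weights are nonnegative and
\begin{equation}
\label{e:edge}
u\sim v\quad\Rightarrow\quad
\tau_{v,t}+\delta_{v,t}\leq\tau_{u,t}+1/(\Delta\ell_{u,v}).
\end{equation}
Thus, for $\theta\in\Theta_t(h)$, the entries
$(\theta_k-\theta_i)L_{k,i}$ have norm at most $1/\Delta$, and at most
$\Delta$ of them are nonzero in any row or column. The Schur test gives
$\omega(h)\leq1$.

Set $\Lambda=\Lambda(L,\JJ^n)$, which is positive by \eqref{e:delta}. Let
$h'$ be optimal weights for $\JJ^n$ divided by $\Delta\Lambda$. Since
$\omega(h')=1/\Delta$, the associated $\tau'$ and $\delta'$ also satisfy
\eqref{e:edge}. For $j\in\JJ^n$ of block $v$, the inequality
$\tau'_{c_j}\leq\tau_{c_j}$ therefore implies
\[
\tau'_{v,d_j+1}=\tau'_{v,c_j}+\delta'_{v,c_j}
\leq\min_{u\sim v}\big(\tau_{u,c_j}+1/(\Delta\ell_{u,v})\big)
=\tau_{v,d_j+1}.
\]
By induction, $\tau_{v,n}\geq\tau'_{v,n}=1/(\Delta\Lambda)$ for every $v$.
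We conclude by Theorems~\ref{t:1} and \ref{t:2}.
\end{proof}

So far the schedule did not depend on the answers. We now let the method
decide which operator to process next, as greedy rules do.

\begin{theorem}
\label{t:3}
Let $L$ be any coupling, let $U\subset V$, and let $N\geq1$ be an integer.
Consider a deterministic method that makes its resolvent calls one at a
time, choosing the block, the parameter, and the point as functions of all
previous answers. Suppose that, whatever the answers, its total number of
calls is bounded and it calls each block of $U$ at most $N$ times. Then
the supremum of its residual over the admissible instances is at least
\begin{equation}
\frac{\|1_U\sS\|}{60\,N\ln m}.
\end{equation}
\end{theorem}

\begin{proof}
Since $\|1_U\sS\|=\max\{\|1_{U\cap I}\sS\|,\|1_{U\cap K}\sS\|\}$, we may
assume that $U$ lies in one of the sets $I$ and $K$, and that
$1_U\sS\neq0$. Let $U'$ be the other set. Given unit vectors
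$g_v\in\sH_v$, let $W$ be the symmetric matrix indexed by $U\cup U'$ whose
entries are $W_{k,i}=W_{i,k}=\scal{g_k}{L_{k,i}g_i}$, and zero otherwise.
As $W$ is bipartite, its largest eigenvalue is $\rho=\|W\|$. By choosing
the $g_v$ along the components of almost norming vectors, we can make
$\rho>0$ as close to $\|1_U\sS\|$ as we wish. It thus suffices to produce
a residual of at least $\rho/(60N\ln m)$.

We first extract from $W$ a matrix with a spectral gap. Set
$\kappa=\rho/(5\ln m)$ and let $\xi$ maximize
\[
\scal{\xi}{W\xi}+\kappa\sum_v\xi_v^2\ln\xi_v^2
\]
on the unit sphere of $\RR^{U\cup U'}$. Let $\nu$ be the probability on
$V$ with $\nu_v=\xi_v^2$ on $U\cup U'$, and let $V_0$ be its support. The
sum above lies in $[-\ln m,0]$. Hence
$4\rho/5\leq\scal{\xi}{W\xi}\leq2\rho\sqrt{\nu(U)\nu(U')}$, which gives
\begin{equation}
\label{e:mass}
\nu(U)\in[1/5,4/5]\qquad\text{and}\qquad\nu(U')\in[1/5,4/5].
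\end{equation}
Restrict $W$ and $\xi$ to $V_0$, so that the objective is smooth near
$\xi$. The first- and second-order optimality conditions provide
$\mu\in\RR$ such that
\[
W\xi+\kappa(1+\ln\nu)\xi=\mu\xi\qquad\text{and}\qquad
(\forall\eta\perp\xi)\quad
\scal{\eta}{(W+\kappa(3+\ln\nu)-\mu)\eta}\leq0.
\]
Set $\beta_v=\mu-\kappa(1+\ln\nu_v)$ and $M=\operatorname{diag}(\beta)-W$.
Then $M\xi=0$ and $M\succcurlyeq2\kappa\,\Id$ on $\xi^\perp$. Denoting by
$\sigma(\theta)$ the standard deviation of $\theta\in\RR^{V_0}$ under
$\nu$, we deduce that
\begin{equation}
\label{e:poinc}
\|M(\theta\xi)\|\geq2\kappa\,\sigma(\theta).
\end{equation}

Next we define the instance. Identify the factor $\ell^2$ of
Definition~\ref{d:2} with $\ell^2\oplus\ell^2$. For $v\notin V_0$, set
$\sA_v=N_{\{0\}}$. For $v\in V_0$, define a linear isometry by
$Q_v(x,p)=g_v\otimes(x,p)$ if $v\in I$ and $Q_v(x,p)=g_v\otimes(p,-x)$ if
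$v\in K$. With $R(x,p)=(-p,x)$ and polytopes $C_v\subset\ell^2$ to be
specified, set
\[
\sA_v=N_{Q_v(C_v\times\ell^2)}+\beta_vQ_vRQ_v^*.
\]
This is the sum of a normal cone and a bounded skew operator, so it is
maximally monotone. If $Q_v^*q=(\alpha,\alpha')$, then
\[
J_{\gamma\sA_v}q=Q_v(x,\alpha'-\gamma\beta_vx),\qquad\text{where}\quad
x=P_{C_v}\Big(\frac{\alpha+\gamma\beta_v\alpha'}{1+\gamma^2\beta_v^2}\Big).
\]
Each call thus amounts to one projection onto $C_v$. If
$(y,a^*)\in\gra\sA$, then $y_v=0$ outside $V_0$ and $y_v=Q_v(x_v,p_v)$
with $x_v\in C_v$ on $V_0$. For $v\in V_0$ we have
$Q_v^*(\sS y)_v=\sum_{u\in V_0}W_{v,u}(p_u,-x_u)$, and therefore
\begin{equation}
\label{e:M}
Q_v^*(a^*+\sS y)_v\in\big(N_{C_v}x_v-(Mp)_v\big)\times\{(Mx)_v\}.
\end{equation}
In particular, the residual is at least $\|Mx\|$. Conversely, the normal
cone in $\sA_v$ contains $\ker Q_v^*$, so $y$ is a solution whenever
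$p=0$, $Mx=0$, and $x_v\in C_v$ for every $v\in V_0$.

Divide the calls into consecutive \emph{rounds}, numbered from $1$. A call
opens a new round if otherwise the set of blocks called in the current
round would have $\nu$-measure greater than $9/10$. By \eqref{e:mass}, the
blocks called in any one round have measure at most $9/10$. The blocks
called in two consecutive rounds have measure greater than $9/10$, so
those among them that lie in $U$ have measure greater than
$\nu(U)-1/10\geq\nu(U)/2$. As each block of $U$ is called at most $N$
times, there are fewer than $T=4N$ rounds.

For $v\in V_0$, let $C_v$ be the polytope of Lemma~\ref{l:1} built from
the scalars $w^s=\xi_v/\sqrt{T}$ and from the sets $\{1,\ldots,t-1\}$,
where $t$ runs over the rounds in which $v$ is called. When round $t\geq2$
opens, choose the unit vector $e_{t-1}$ orthogonal to its predecessors and
to all points projected in earlier rounds. Answer the calls of round $t$
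by Lemma~\ref{l:1}(i) with $\Sigma=\{1,\ldots,t-1\}$, which requires no
knowledge of later rounds. When the method has output $(y,a^*)$, complete
the orthonormal family $(e_s)_{s\leq T}$ with vectors orthogonal to all
projected points and to the first component $x_v$ of each $Q_v^*y_v$. By
Lemma~\ref{l:1}(i), all answers are correct for the resulting instance. It
is admissible, since the points $\xi_vT^{-1/2}\sum_{s\leq T}e_s\in C_v$
yield a solution of norm $1$.

Suppose that $(y,a^*)\in\gra\sA$. By Lemma~\ref{l:1}(ii), there are
nonnegative vectors $h_1,\ldots,h_T\in\RR^{V_0}$, with
$\sum_th_{v,t}=1$ and with $h_t$ carried by the blocks called in round
$t$, such that
\[
x_v=\frac{\xi_v}{\sqrt T}\sum_{s=1}^T(1-\theta_{v,s})e_s,
\qquad\text{where}\quad\theta_s=\sum_{t\leq s}h_t.
\]
Let $\overline{h}_t$ be the mean of $h_t$ under $\nu$. The Cauchy--Schwarz
inequality gives $\overline{h}_t^2\leq(9/10)\sum_v\nu_vh_{v,t}^2$, that
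is, $\sigma(h_t)\geq\overline{h}_t/3$. Hence
\[
\frac13\leq\sum_{t=1}^T\sigma(\theta_t-\theta_{t-1})
\leq2\sum_{s=1}^T\sigma(\theta_s).
\]
Using $M\xi=0$ and \eqref{e:poinc}, we conclude that
\[
\|Mx\|=\Big(\frac1T\sum_{s=1}^T\|M(\theta_s\xi)\|^2\Big)^{1/2}
\geq\frac{2\kappa}{T}\sum_{s=1}^T\sigma(\theta_s)
\geq\frac{\kappa}{3T}=\frac{\rho}{60N\ln m}.\qedhere
\]
\end{proof}

We finally evaluate $\Lambda$ in the situations that motivated
\cite{MaPr18}: operators processed at different frequencies, and operators
processed one at a time.

\begin{corollary}
\label{c:2}
Let $N$ and $(N_v)_{v\in V}$ be strictly positive integers, and set
$\chi=(1/N_v)_{v\in V}$. Then the following hold:
\begin{enumerate}
\item
Suppose that, for every $v$, the jobs of block $v$ divide a common horizon
into $N_v$ equal intervals. Then $\EE(L,\JJ)\leq64\|\chi\sS\|$.
\item
Suppose that $(N_v)_{v\in V}$ takes $q$ distinct values. Then every
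deterministic adaptive method that calls each block $v$ at most $N_v$
times has worst-case residual at least $\|\chi\sS\|/(60\sqrt{q}\ln m)$.
\item
Suppose that $I$ is a singleton. Then
$\EE(L,\JJ)\geq\|\chi\sS\|/\sqrt{12}$ for every schedule with $N_v$ jobs
in each block $v$.
\item
If $\JJ$ consists of $N$ synchronous iterations, each of which starts and
returns one job in every block, then
$\|L\|/(2N)\leq\EE(L,\JJ)\leq64\|L\|/N$.
\item
If $\JJ$ consists of $N$ sweeps in the order $v_1,\ldots,v_m$, with one
undelayed job per iteration, then
\[
\frac{\eta}{2N}\leq\EE(L,\JJ)\leq\frac{32\,\eta}{N},
\qquad\text{where}\quad
\eta=\max_{1\leq r\leq m}|1_{\{v_1,\ldots,v_r\}}|_L.
\]
\item
For every even $m$, there are a coupling and an order for which
$\|L\|\geq\ln(m/2)$ and $\eta\leq\pi$.
\end{enumerate}
In particular, with $N$ calls per operator, deterministic block activation
improves on synchronous activation by at most a factor of order $\ln m$
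for every coupling, and by a factor of this order for some couplings.
\end{corollary}

\begin{proof}
We use Theorem~\ref{t:2} throughout.

(i): Let the horizon be $\{0,\ldots,P-1\}$ and give each job of block $v$
the weight $1/N_v$. If $n<P$ and $\theta\in\Theta_n(h)$, then
$\zeta=\theta-(n/P)1_V$ satisfies $|\zeta_v|\leq1/N_v$. Thus
$|\theta|_L=|\zeta|_L\leq\|\zeta_KL\|+\|L\zeta_I\|\leq2\|\chi\sS\|$.

(ii): We have
$\|\chi\sS\|^2\leq\sum_{N'}\|1_{\{v\mid N_v=N'\}}\sS\|^2/N'^2$, where $N'$
runs over the $q$ values. Apply Theorem~\ref{t:3} to the largest term.

(iii): Let $I=\{i\}$, let $h$ be normalized, and let $x\in\HH_i$ be a unit
vector. The set $F_k=\{\tau_{k,n}\mid n\in\NN\}$ cuts $[0,1]$ into at most
$N_k$ intervals. Each $t\in[0,1]$ lies in
$[\tau_{i,n},\tau_{i,n}+\delta_{i,n}]$ for some $n$, and so
\[
\omega(h)^2\geq\sum_{k\in K}\operatorname{dist}(t,F_k)^2\|L_{k,i}x\|^2.
\]
Integrating in $t$ gives $\omega(h)^2\geq\|\chi_KLx\|^2/12$. Moreover,
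some $\delta_{i,n}$ is at least $1/N_i$, and \eqref{e:delta} yields
$\|L\|/N_i\leq2\omega(h)$. Altogether,
$\|\chi\sS\|\leq\sqrt{12}\,\omega(h)$.

(iv): For normalized weights, $\sum_{n<N}\delta_n=1_V$. Hence
$\|L\|\leq2N\omega(h)$ by \eqref{e:delta}. The upper bound is a case of
(i).

(v): With the weights $1/N$, each vertex of $\Theta_n(h)$ is a constant
vector plus $1_{\{v_1,\ldots,v_r\}}/N$ for some $r$, so
$\Lambda\leq\eta/N$. For arbitrary normalized weights,
$1_{\{v_1,\ldots,v_r\}}=\sum_{t<N}(\tau_{tm+r}-\tau_{tm})$, so
$\eta\leq2N\Lambda$.

(vi): Index $I$ and $K$ by $1,\ldots,m/2$, set $L_{k,i}=1/(1+|k-i|)$ on
$\RR$, and sweep in the order $A_1,B_1,A_2,B_2,\ldots$. All row sums of
$L$ exceed $\ln(m/2)$, hence so does $\|L\|$. If $\theta$ is the indicator
of an initial segment of this order, then $\theta_KL-L\theta_I$ consists
of two submatrices lying in disjoint rows and disjoint columns. After
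reindexing, each is dominated entrywise in absolute value by the Hilbert
matrix $(1/(1+r+s))_{r,s\geq0}$, whose norm is $\pi$.

The last assertion follows from (ii) with $q=1$ and from (iv)--(vi).
\end{proof}

\begin{remark}
Several ingredients come from earlier work. The averaging within each
block in \eqref{e:alg} is a form of Halpern's anchoring \cite{Halp67}, and
the use of monotonicity between consecutive graph points is as in
\cite{Kim21,Lied21}. Keeping a quadratic model nonnegative is in the
spirit of \cite{Nest07}. Choosing orthogonal directions while the method
runs is the resisting oracle technique of \cite{Nemi83}, and the rounds in
the proof of Theorem~\ref{t:3} adapt those used for finite sums in
\cite{Wood16}. The derivation of \eqref{e:poinc} mimics the passage from a
logarithmic Sobolev inequality to a spectral gap \cite{Roth81}. Finally,
by Arveson's formula \cite{Arve75}, the constant $\eta$ of
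Corollary~\ref{c:2}(v) is the distance from $\sS$ to the block triangular
operators. The search for the best triangular $\mathsf{F}$ in the kernel
$\mathsf{F}-\sS$ of \cite{Bui21} is what suggested \eqref{e:Lambda}.
\end{remark}

\begin{remark}
The results concern deterministic methods; randomization is known to give
polynomial gains in $m$ for finite sums \cite{Wood16}. Only resolvent
evaluations are counted. In contrast with \cite{MaPr18}, the weights in
\eqref{e:alg} require information on the size of $L$. If all clocks tend
to $+\infty$, then \eqref{e:rate} and the maximal monotonicity of
$\sA+\sS$ show that $(y_n)_{n\in\NN}$ is bounded and that its weak
sequential cluster points solve Problem~\ref{prob:1}. We make no claim
about convergence of the whole sequence.
\end{remark}

\end{document}
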